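\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the matrix classes closed under assembly for which\\ Gaussian elimination needs no pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian elimination needs no pivoting for positive definite matrices, for strictly row (or column) diagonally dominant matrices with positive diagonal, and for Higham matrices. Each of these classes is closed under positive linear combinations, direct sums, symmetric permutations and principal submatrices. We prove a converse. If a class of real or complex matrices has these closure properties and never produces a zero pivot, then, after multiplication by one scalar, all its members are accretive in one $\ell^p$ norm. Every $p\in[1,\infty]$ is needed. The supremum of the growth factor over the $\ell^p$-accretive matrices of all orders with nonzero pivots is
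$1+\inf_{v>0}\cosh^2v/\sinh^2((1-2/p)v)$,
which is finite exactly when $p\ne2$. We also show that normwise growth is bounded on a class as above if and only if an inequality of Wielandt type holds. A corresponding criterion for the classical growth factor is proved for complex classes whose closure contains the real symmetric positive semidefinite matrices.
\end{abstract}

\section{Introduction}\label{sec1}

Consider the linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\F^{n\times n},\quad \F=\mathbb{R}\ \text{or}\ \mathbb{C}.
\end{equation}
When \eqref{eq:sys} comes from a discretized differential equation or from a network, its matrix is usually an \emph{assembly}
\begin{equation}\label{eq:ass}
\sum_e w_eP_eE_eP_e^{\top},\qquad w_e>0,
\end{equation}
of finitely many element matrices $E_e$, where each $P_e$ consists of distinct columns of $I_n$. One would like to know from the elements alone that the pivots may be taken from the diagonal in whatever order preserves sparsity. The usual measure of safety is the growth factor
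\[
\rho_n(A)=\frac{\max_{i,j,k}|a_{ij}^{(k)}|}{\max_{i,j}|a_{ij}|},
\]
where $(a_{ij}^{(k)})$, $0\le k\le n-1$, is the result of $k$ steps of Gaussian elimination without pivoting.

It is classical that $\rho_n(A)=1$ for Hermitian positive definite matrices and that $\rho_n(A)\le2$ for matrices that are diagonally dominant by rows or by columns \cite{Wilkinson,HighamBook}. Golub and Van Loan \cite{GVL} and Mathias \cite{Mathias} treated matrices with positive definite Hermitian part; their bounds depend on the size of the skew-Hermitian part.

Higham \cite{Higham} added to this list the matrices $A=B+\ii C$ with $B$ and $C$ real symmetric positive definite, now called \emph{Higham matrices}. If $B$ and $C$ are Hermitian positive definite, $A$ is a \emph{generalized Higham matrix}. For these two classes, George, Ikramov and Kucherov \cite{GIK} obtained the bounds $3$ and $3\sqrt2$, Lin \cite{Lin} obtained $2\sqrt2$ and $4$, and Drury \cite{Drury} obtained $2$ and $2\sqrt2$. Guo, Gu and Li \cite{GGL} approached the problem through Wielandt's inequality and stated the estimate
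\[
\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2},
\]
where $\kappa$ is the larger of the condition numbers of $B$ and $C$. Zhang \cite{Zhang} identified gaps in their argument. He proved the estimate for Higham matrices, and with an extra factor $\sqrt2$ for generalized Higham matrices.

All of these results give sufficient conditions, one class at a time. In this work we ask which other classes could be added to the list. Call a nonempty set $\cC$ of square matrices over $\F$ an \emph{assembly class} if
\begin{itemize}
\item[(C1)] $sA+tA'\in\cC$ whenever $A,A'\in\cC$ have the same order and $s,t>0$;
\item[(C2)] $A\oplus A'\in\cC$ whenever $A,A'\in\cC$;
\item[(C3)] symmetric permutations and principal submatrices of members of $\cC$ belong to $\cC$.
\end{itemize}
Call it \emph{regular} if all its members are nonsingular. By (C3), this says that elimination never meets a zero pivot on $\cC$. The positive definite, Higham and generalized Higham matrices form regular assembly classes. So do the strictly row, or column, diagonally dominant matrices with positive diagonal. Totally nonnegative matrices and $H$-matrices do not form assembly classes and are outside our scope.

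For $1<p<\infty$, let $\cA_p$ be the set of \emph{$\ell^p$-accretive} matrices \cite{LP} of all orders, that is, those with
\[
\re\sum_j\bar x_j|x_j|^{p-2}(Ax)_j\ge0\quad\text{for all }x,
\]
where terms with $x_j=0$ are omitted. The sets $\cA_1$ and $\cA_\infty$ are defined by $\re a_{jj}\ge\sum_{i\ne j}|a_{ij}|$ and $\re a_{jj}\ge\sum_{i\ne j}|a_{ji}|$ for all $j$, respectively. Thus $\cA_1$ and $\cA_\infty$ express diagonal dominance, and $\cA_2$ consists of the matrices with positive semidefinite Hermitian part.

Our main result, Theorem~\ref{th:main}, is that every regular assembly class satisfies
\[
\omega\cC\subset\cA_p\quad\text{for some }p\in[1,\infty]\text{ and some }\omega\in\F,\ |\omega|=1,
\]
and that no value of $p$ can be omitted. Theorem~\ref{th:growth} shows that the supremum of the growth factor over the members of $\cA_p$ with nonzero pivots is $1+m_p^2$, where
\begin{equation}\label{eq:mp}
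m_p=\inf_{v>0}\frac{\cosh v}{\sinh(|1-2/p|\,v)}\quad(p\ne2),\qquad m_2=\infty .
\end{equation}
Hence the absence of zero pivots already forces bounded growth on an assembly class, unless the class lies in a rotation of $\cA_2$, as Higham's class does. To cover this case too, Theorem~\ref{th:norm} characterizes all regular assembly classes with bounded normwise growth by an inequality of Wielandt type. Theorem~\ref{th:entry} does the same for $\rho_n$, for complex classes whose closure contains the real symmetric positive semidefinite matrices.

We know of no earlier converse of this kind. The algebraic step in the proof is a case of the local-global principle for positive polynomials of Einsiedler, Mouat and Tuncel \cite{EMT}; see also Dong \cite{Dong}. The perturbation used in Theorem~\ref{th:norm} is borrowed from the small-gain and S-procedure arguments of robust control; see \cite{MT}, and \cite{PDB} for non-Euclidean norms.

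Section~\ref{sec2} contains the theorems and their proofs. Section~\ref{sec3} gives values of the constants and some explicit matrices, and Section~\ref{sec4} concludes.

\section{Results}\label{sec2}

Throughout, $\omega$ denotes an element of $\F$ of modulus one, and $p'$ is the exponent conjugate to $p$. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a row or column vector and for the induced matrix norm, and $\|A\|_{\max}=\max|a_{ij}|$. Matrices are partitioned as
\begin{equation}\label{eq:part}
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
\end{equation}
with square diagonal blocks. The active matrices of Gaussian elimination are the Schur complements $A/A_{11}=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The closure of $\cC$, taken in each order, is denoted by $\overline{\cC}$.

For a given $p<\infty$, let $x^\sharp$ be the row vector with entries $\bar x_j|x_j|^{p-2}$, and with zeros where $x_j=0$. For $p=\infty$, let $x^\sharp=\bar x_je_j^\top$, where $j$ is the first index maximizing $|x_j|$. In both cases $x^\sharp x>0$ for $x\neq0$. A vector is \emph{generic} if the moduli of its entries are nonzero and distinct.

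\begin{lemma}[\cite{LP,Soderlind}]\label{lem:LP}
For $1\le p\le\infty$ the following are equivalent: $A\in\cA_p$; $\re x^\sharp Ax\ge0$ for all $x$; $\|e^{-tA}\|_p\le1$ for all $t\ge0$.
\end{lemma}

It suffices to test the second condition on generic vectors. For $1<p<\infty$ this follows by continuity. For $p=1$ and $p=\infty$, take $x_j=1$ and let the other moduli tend to $0$, or to $1$ from below, respectively. The least favorable choice of phases gives the defining inequality. It is also clear from the definitions that $\cA_p$ is a closed assembly class containing all assemblies of its members.

\begin{lemma}\label{lem:ass}
Let $\cC$ be an assembly class, let $S$ be an assembly of members of $\cC$, and let $(a)\in\cC$ have order one. Then $S+aD\in\cC$ for every positive diagonal matrix $D$. In particular, $\overline{\cC}$ contains all assemblies of its members.
\end{lemma}
\begin{proof}
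For $\varepsilon>0$, each matrix $w_eP_eE_eP_e^\top+\varepsilon a(I-P_eP_e^\top)$ belongs to $\cC$. If $\varepsilon$ is small, $S+aD$ is the sum of these matrices and of $a$ times a positive diagonal matrix, so it belongs to $\cC$. The last assertion follows by taking limits.
\end{proof}

The next lemma is the case of the principle in \cite{EMT,Dong} that we need. We include a short proof.

\begin{lemma}\label{lem:poly}
Let $F_1,\dots,F_r$ be polynomials over $\F$. Suppose that $\min_i\re(\omega F_i(t))<0$ for every $t\in[0,1]$ and every $\omega$. Then there are real polynomials $g_1,\dots,g_r$, strictly positive on $[0,1]$, such that $\sum_ig_iF_i=0$.
\end{lemma}
\begin{proof}
Identify $\F$ with $\mathbb{R}$ or $\mathbb{R}^2$, and let $F(t)$ be the real matrix with columns $F_i(t)$. By separation, $0$ is an interior point of the convex hull of these columns. Hence $F(t)$ has full row rank, and its kernel contains an entrywise positive vector. The projector onto this kernel,
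\[
\Pi(t)=I-F(t)^\top\bigl(F(t)F(t)^\top\bigr)^{-1}F(t),
\]
is continuous on $[0,1]$. If $\gamma$ is a positive vector in the kernel of $F(t_0)$, then $\Pi(t)\gamma$ is positive near $t_0$. A partition of unity therefore gives a continuous vector function $h$ such that $\Pi h$ is positive on $[0,1]$. By the Weierstrass theorem we may take $h$ to be polynomial. Then $g=\det(FF^\top)\,\Pi h$ is polynomial and positive on $[0,1]$, and $Fg=0$.
\end{proof}

We also use P\'olya's theorem \cite[Theorem 56]{HLP} in the following form. If a real polynomial is strictly positive on $[0,1]$, then for every sufficiently large $m$ it equals $\sum_{k=0}^mw_kt^k(1-t)^{m-k}$ with all $w_k>0$.

The following construction is the main step of the paper.

\begin{lemma}\label{lem:key}
Let $\cE$ be a set of square matrices over $\F$ that is closed under taking principal submatrices, and let $(a)\in\cE$ have order one. Suppose that there are no $p\in[1,\infty]$ and $\omega$ with $\omega\cE\subset\cA_p$. Then some assembly of members of $\cE$ is singular. It can be chosen so that its terms include a positive multiple of $(a)$ at every index.
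\end{lemma}
\begin{proof}
For $E\in\cE$, generic $x$ and real $p$, put
\[
\mu_p(E,x)=\frac{\sum_j|x_j|^p\,(Ex)_j/x_j}{\sum_j|x_j|^p}.
\]
Since the moduli $|x_j|$ are distinct, this extends to a jointly continuous function of $p\in[-\infty,\infty]$ and generic $x$. For $1\le p\le\infty$ it is a positive multiple of $x^\sharp Ex$.

\emph{Step 1.} We claim that for every $p\in[-\infty,\infty]$ and every $\omega$ there are $E\in\cE$ and a generic $x$ with $\re(\omega\mu_p(E,x))<0$. For $p\ge1$ this is the hypothesis, so let $p<1$.

If all members of $\cE$ are diagonal, the hypothesis gives a diagonal entry $d$ with $\re(\omega d)<0$, and we take $E=(d)$. Otherwise $\cE$ contains a matrix $E=(e_{ij})$ of order two with a nonzero off-diagonal entry, say $e_{12}$; the other case is symmetric. Take $x=(z,1)^\top$ with $z\to0$. For finite $p<1$ the numerator of $\mu_p$ is
\[
|z|^p(e_{11}+e_{12}/z)+e_{21}z+e_{22}=|z|^{p-1}\bigl(e_{12}\bar z/|z|+o(1)\bigr),
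\]
while $\mu_{-\infty}=e_{11}+e_{12}/z$. A suitable phase of $z$ proves the claim.

\emph{Step 2.} The pairs $(p,\omega)$ form a compact set. Hence there are finitely many $E_i\in\cE$ and generic vectors $x_i=(x_{ij})_j$ such that
\begin{equation}\label{eq:cover}
\max_{p,\omega}\ \min_i\ \re\bigl(\omega\mu_p(E_i,x_i)\bigr)<0 .
\end{equation}
We add the matrix $(a)$, with the vector $(1)$, to this list. Inequality \eqref{eq:cover} survives small perturbations and rescalings of the $x_i$. We may therefore assume that
\[
x_{ij}=\sigma^{k_{ij}}\zeta_{ij},\qquad k_{ij}\in\mathbb{Z},\quad\min_jk_{ij}=0,\quad\zeta_{ij}\in U,
\]
where $\sigma>1$ is close to $1$ and $U$ is a finite group of roots of unity in $\F$. For each $i$ the integers $k_{ij}$ are distinct. Put
\[
d_i=\max_jk_{ij},\qquad c_{ij}=\frac{(E_ix_i)_j}{x_{ij}},\qquad
F_i(t)=\sum_jc_{ij}\,t^{k_{ij}}(1-t)^{d_i-k_{ij}} .
\]
The substitution $t=\sigma^p/(1+\sigma^p)$ maps $[-\infty,\infty]$ onto $[0,1]$, and
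\[
F_i(t)=\mu_p(E_i,x_i)\sum_jt^{k_{ij}}(1-t)^{d_i-k_{ij}} .
\]
The last sum is positive on all of $[0,1]$. By \eqref{eq:cover} and Lemma~\ref{lem:poly}, there are polynomials $g_i$, positive on $[0,1]$, with $\sum_ig_iF_i=0$. By P\'olya's theorem, for a large integer $N$,
\[
g_i(t)=\sum_{k=0}^{N-d_i}w_{ik}\,t^k(1-t)^{N-d_i-k},\qquad w_{ik}>0 .
\]
Set $w_{ik}=0$ for all other $k$. The polynomials $t^\ell(1-t)^{N-\ell}$, $0\le\ell\le N$, are linearly independent, so
\begin{equation}\label{eq:balance}
\sum_{i,j}w_{i,\ell-k_{ij}}\,c_{ij}=0,\qquad 0\le\ell\le N .
\end{equation}

\emph{Step 3.} We form an assembly $S$ whose rows and columns are indexed by the set
\[
V=\{\sigma^\ell\zeta:\ 0\le\ell\le N,\ \zeta\in U\}\subset\F .
\]
For each $i$, each $0\le k\le N-d_i$ and each $\zeta\in U$, we insert a copy of $w_{ik}E_i$ whose $j$th index is the point $\sigma^k\zeta x_{ij}\in V$. These points are distinct for distinct $j$. The element $(a)$ has $d_i=0$, so it is inserted at every index.

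Define a nonzero vector $u$ by $u_z=z$ for $z\in V$. Its restriction to the copy $(i,k,\zeta)$ is $\sigma^k\zeta x_i$. This copy therefore contributes $w_{ik}c_{ij}z$ to the entry of $Su$ at $z=\sigma^k\zeta x_{ij}$. Now fix $z\in V$ with $|z|=\sigma^\ell$. For given $i$ and $j$, exactly one copy of $E_i$ has its $j$th index at $z$ if $0\le\ell-k_{ij}\le N-d_i$, and none does otherwise. By \eqref{eq:balance},
\[
(Su)_z=z\sum_{i,j}w_{i,\ell-k_{ij}}\,c_{ij}=0 .
\]
Thus $S$ is singular.
\end{proof}

We can now state the main result. Write $\cA_p^\circ=\{A+\varepsilon I:A\in\cA_p,\ \varepsilon>0\}$.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] For every regular assembly class $\cC$ over $\F$ there are $p\in[1,\infty]$ and $\omega\in\F$, $|\omega|=1$, such that $\omega\cC\subset\cA_p$.
\item[(ii)] For every $p\in[1,\infty]$, the set $\cA_p^\circ$ is a regular assembly class, and $\omega\cA_p^\circ\subset\cA_q$ only if $\omega=1$ and $q=p$.
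\end{itemize}
Consequently, the maximal sets among the closures of regular assembly classes are exactly the sets $\omega\cA_p$, and these are all different.
\end{theorem}
\begin{proof}
If (i) fails, Lemma~\ref{lem:key} with $\cE=\cC$ gives a singular matrix. This matrix belongs to $\cC$ by Lemma~\ref{lem:ass}, contrary to regularity.

The set $\cA_p^\circ$ clearly satisfies (C1)--(C3). It is regular because, by Lemma~\ref{lem:LP}, no member of $\cA_p$ has a negative eigenvalue. Suppose that $\omega\cA_p^\circ\subset\cA_q$. Then $\omega\cA_p\subset\cA_q$, and the matrices of order one show that $\omega=1$. The matrix
\begin{equation}\label{eq:young}
Y_p=\begin{pmatrix}1-1/p&-1\\0&1/p\end{pmatrix}
\end{equation}
belongs to $\cA_p$, by Young's inequality if $1<p<\infty$ and by inspection otherwise. Add to $Y_p$ the matrix $Y_q$ with its two indices interchanged. This gives
\[
\begin{pmatrix}1-\delta&-1\\-1&1+\delta\end{pmatrix}\in\cA_q,\qquad\delta=\frac1p-\frac1q .
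\]
Its eigenvalue $1-\sqrt{1+\delta^2}$ cannot be negative, so $q=p$.
\end{proof}

\begin{corollary}\label{cor:elements}
Let $\cE$ be a nonempty set of real square matrices. Gaussian elimination meets no zero pivot on $S+D$, for every assembly $S$ of members of $\cE$ and every positive diagonal $D$, if and only if $\cE\subset\cA_p$ for some $p\in[1,\infty]$.
\end{corollary}
\begin{proof}
If $\cE\subset\cA_p$, then $S+D\in\cA_p^\circ$. For the converse, note that the principal submatrices of the matrices $S+D$ are exactly the matrices $S'+D'$, where $S'$ is a possibly empty assembly of principal submatrices of members of $\cE$ and $D'$ is positive diagonal. These form an assembly class, which is regular by hypothesis. It contains $(1)$, so $\omega=1$ in Theorem~\ref{th:main}. Its closure contains $\cE$.
\end{proof}

\begin{corollary}\label{cor:sym}
If a regular assembly class $\cC$ is closed under transposition, and in particular if it consists of complex symmetric matrices, then $\omega\cC\subset\cA_2$ for some $\omega$.
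\end{corollary}
\begin{proof}
Take $p$ and $\omega$ from Theorem~\ref{th:main}. Let $X=e^{-t\omega A}$ with $A\in\cC$ and $t\ge0$. By Lemma~\ref{lem:LP}, $\|X\|_p\le1$ and $\|X^*\|_p=\|X^\top\|_p\le1$. Since $\|X\|_2^2$ is an eigenvalue of $X^*X$, we get $\|X\|_2\le1$.
\end{proof}

\begin{remark}
This characterizes Higham's class. Suppose that a set $\cE$ and its multiple $\ii\cE$ lie in one regular assembly class of complex symmetric matrices. By Corollary~\ref{cor:sym}, every $A\in\cE$ satisfies $\ii\omega A=B+\ii C$ with $B$ and $C$ real positive semidefinite, for one fixed $\omega$. The Higham matrices have this property: they and their multiples by $\ii$ have positive definite imaginary part. Up to rotation and closure, they are therefore the largest such set.
\end{remark}

We turn to the growth factor on $\cA_p$. For $p=2$, accretivity puts no restriction on the skew-Hermitian part. For every other $p$, it controls the off-diagonal blocks.

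\begin{lemma}\label{lem:holder}
Let $1<p<\infty$, $p\ne2$, and $A\in\cA_p$. If $x$ and $y$ have disjoint supports, then
\[
|x^\sharp Ay|\le m_p\,(\re x^\sharp Ax)^{1/p'}(\re y^\sharp Ay)^{1/p}.
\]
\end{lemma}
\begin{proof}
We may assume $x,y\ne0$. Replacing $A$ by $A+\varepsilon I$ does not change the left side, so we may also assume that both real parts are positive. By scaling $x$ and $y$ we make them equal to $1$. Put $b=x^\sharp Ay$ and $c=y^\sharp Ax$. For $r>0$ and $\zeta\in\F$ with $|\zeta|=1$, we have $(r\zeta x+y)^\sharp=r^{p-1}\bar\zeta x^\sharp+y^\sharp$. Accretivity, with the least favorable $\zeta$, gives
\[
|\bar b\,r^{p-1}+c\,r|\le r^p+1 .
\]
Set $r=e^{2v/p}$ and $\theta=1-2/p$, and divide by $e^v$. Then $h(v)=\bar be^{\theta v}+ce^{-\theta v}$ satisfies $|h(v)|\le2\cosh v$ for all real $v$. Since
\[
e^{\theta v}h(v)-e^{-\theta v}h(-v)=4\bar b\sinh(\theta v)\cosh(\theta v),
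\]
it follows that $|b|\,|\sinh(\theta v)|\le\cosh v$. Hence $|b|\le m_p$.
\end{proof}

\begin{theorem}\label{th:growth}
Let $p\in[1,\infty]$, $p\neq2$, and let $A\in\cA_p$ have nonzero leading principal minors. Then
\begin{equation}\label{eq:growth}
\rho_n(A)\le1+m_p^2,
\end{equation}
and $\|A/A_{11}\|_p\le(1+m_p^2)\|A\|_p$ for every partition \eqref{eq:part}. For every $n\ge m_p+1$, some real matrix attains equality in \eqref{eq:growth}. On $\cA_2^\circ$ the growth factor is unbounded.
\end{theorem}
\begin{proof}
Let $K=A_{21}A_{11}^{-1}A_{12}$. It suffices to prove $\|K\|\le m_p^2\|A\|$ for the norms $\|\cdot\|_{\max}$ and $\|\cdot\|_p$.

First let $1<p<\infty$. Extend vectors on either block by zeros, and write $Q(u)=\re u^\sharp Au$. Let $y$ and $z$ be vectors on the second block, and put $x=A_{11}^{-1}A_{12}y$. Then $x^\sharp Ax=x^\sharp Ay$, so Lemma~\ref{lem:holder} gives $Q(x)^{1/p}\le m_pQ(y)^{1/p}$. A second application gives
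\[
|z^\sharp Ky|=|z^\sharp Ax|\le m_p^2\,Q(z)^{1/p'}Q(y)^{1/p}.
\]
Coordinate vectors $y,z$ yield the entrywise bound. Unit vectors of $\ell^p$ yield the normwise bound, because $z^\sharp$ then ranges over the unit sphere of $\ell^{p'}$.

For $p=\infty$ we have $m_p=1$, and the argument is classical. If $\|y\|_\infty\le1$, then $x=A_{11}^{-1}A_{12}y$ satisfies $\|x\|_\infty\le1$. Under strict dominance this is seen from the row in which $|x_i|$ is largest, and the general case follows by continuity. Hence $|(Ky)_j|\le\sum_{i\ne j}|a_{ji}|\le|a_{jj}|$ for each index $j$ of the second block, which gives both bounds. The case $p=1$ follows by transposition.

For sharpness, let $m=m_p\ge1$ and $E=\left(\begin{smallmatrix}1&m\\-m&1\end{smallmatrix}\right)$. Clearly $E\in\cA_p$ if $p=1$ or $p=\infty$. Otherwise, for $x=(z,1)^\top$ and $r=|z|=e^{2v/p}$,
\[
\re x^\sharp Ex\ge r^p+1-m|r^{p-1}-r|=2e^v\bigl(\cosh v-m\,|\sinh((1-2/p)v)|\bigr)\ge0 .
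\]
So again $E\in\cA_p$. Assembling $n-1$ copies of $E$ that share their second index gives
\begin{equation}\label{eq:arrow}
\begin{pmatrix}I_{n-1}&m\one\\-m\one^\top&n-1\end{pmatrix}\in\cA_p,
\end{equation}
where $\one$ is the vector of ones. If $n-1\ge m$, the largest entry is $n-1$, and the last pivot is $(n-1)(1+m^2)$. Finally, the matrix in \eqref{eq:arrow} belongs to $\cA_2^\circ$ for every real $m$.
\end{proof}

It remains to decide which subclasses of $\cA_2$ have bounded growth. The next lemma makes the eliminated part of a matrix small without changing the Schur complement.

\begin{lemma}\label{lem:dilute}
Let $\cC$ be a regular assembly class, and let $A\in\overline{\cC}$ be partitioned as in \eqref{eq:part} with $A_{11}\in\cC$. Let $\Delta$ be the diagonal part of $A_{11}$ and let $\one\in\mathbb{R}^N$. Then
\[
A^{[N]}=\begin{pmatrix}N^{-2}(A_{11}-\Delta)\otimes\one\one^\top+N^{-1}\Delta\otimes I_N&N^{-1}A_{12}\otimes\one\\[2pt]N^{-1}A_{21}\otimes\one^\top&A_{22}\end{pmatrix}
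\]
belongs to $\overline{\cC}$. Its leading block is nonsingular, and the corresponding Schur complement is $A/A_{11}$.
\end{lemma}
\begin{proof}
Replace each index of the first block by $N$ copies. Every choice of one copy of each index gives a placement of $A$, and $A^{[N]}$ is the average of these placements. So $A^{[N]}\in\overline{\cC}$ by Lemma~\ref{lem:ass}.

The leading block maps $u\otimes\one$ to $N^{-1}(A_{11}u)\otimes\one$. If $\one^\top v=0$, it maps $u\otimes v$ to $N^{-1}(\Delta u)\otimes v$. Both $A_{11}$ and $\Delta$ are nonsingular by regularity, so this block is nonsingular. Its inverse takes $N^{-1}A_{12}\otimes\one$ to $(A_{11}^{-1}A_{12})\otimes\one$, which proves the last assertion.
\end{proof}

For a regular assembly class $\cC$ and $q\in[1,\infty]$, put
\[
\tau_q(\cC)=\sup\frac{\|A_{21}A_{11}^{-1}A_{12}\|_q}{\|A\|_q},
\]
where the supremum is over all $A\in\cC$ and all partitions. The normwise growth factor $\sup\|A/A_{11}\|_q/\|A\|_q$ of the class lies between $\tau_q(\cC)-1$ and $\tau_q(\cC)+1$.

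\begin{theorem}\label{th:norm}
Let $\cC$ be a regular assembly class and $q\in[1,\infty]$. Then $\tau_q(\cC)$ is the infimum of the numbers $T>0$ with the following property: there are $p\in[1,\infty]$ and $\omega$ such that $\omega\cC\subset\cA_p$ and
\begin{equation}\label{eq:W}
\|x^\sharp A_{12}\|_{q'}\,\|A_{21}x\|_q\le T\,\|A\|_q\,\re(\omega x^\sharp A_{11}x)
\end{equation}
for all $A\in\cC$, all partitions and all $x$. Here $x^\sharp$ is formed with the exponent $p$. In particular, the growth in the norm $\|\cdot\|_q$ is bounded on $\cC$ if and only if such a $T$ exists.
\end{theorem}
\begin{proof}
Suppose that $T$ has the stated property. Given $y$ and $\varepsilon>0$, let $x=(A_{11}+\varepsilon\bar\omega I)^{-1}A_{12}y$. If $x\ne0$, then
\[
0<d:=\re(\omega x^\sharp A_{11}x)+\varepsilon x^\sharp x=\re(\omega x^\sharp A_{12}y)\le\|x^\sharp A_{12}\|_{q'}\|y\|_q .
\]
By \eqref{eq:W}, $d\,\|A_{21}x\|_q\le T\|A\|_q\,d\,\|y\|_q$. Dividing by $d$ and letting $\varepsilon\to0$ gives $\tau_q(\cC)\le T$.

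Conversely, let $\tau_q(\cC)<T'<T$. Consider the set
\[
\cE=\{A_{11}-A_{12}ZA_{21}:\ A\in\cC\text{ partitioned as in \eqref{eq:part}},\ \|A\|_q\le1,\ \|Z\|_q\le1/T\}.
\]
It is closed under taking principal submatrices. Using $A\oplus A$ and $Z=0$, we see that it contains every $A\in\cC$ with $\|A\|_q\le1$. Fix one such matrix $(a)$ of order one, represented in this way. If $\omega\cE\subset\cA_p$ for some $p$ and $\omega$, then $\omega\cC\subset\cA_p$, and \eqref{eq:W} follows by maximizing $\re(\omega x^\sharp A_{12}ZA_{21}x)$ over $Z$.

Otherwise Lemma~\ref{lem:key} gives a singular assembly
\[
G=\sum_ew_eP_e\bigl(A^e_{11}-A^e_{12}Z_eA^e_{21}\bigr)P_e^\top
\]
with a multiple of $(a)$ at every index. Multiply $G$ by a large constant, and then split each term into $\lceil w_e\rceil$ equal terms. This puts all weights in $[T'/T,1]$. Next replace $A^e$ by $w_eA^e$ and $Z_e$ by $Z_e/w_e$. We may thus assume that
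\[
w_e=1,\qquad\|A^e\|_q\le1,\qquad\|Z_e\|_q\le1/T' .
\]
Assemble the full matrices $A^e$, giving the second block of each its own new indices. The result is a matrix $H\in\overline{\cC}$ with
\[
H_{11}=\sum_eP_eA^e_{11}P_e^\top,\qquad H_{22}=\bigoplus_eA^e_{22},\qquad G=H_{11}-H_{12}ZH_{21},
\]
where $Z=\bigoplus_eZ_e$. By Lemma~\ref{lem:ass}, $H_{11}\in\cC$, so it is nonsingular. Since $G$ is singular, so is $I-ZH_{21}H_{11}^{-1}H_{12}$. Therefore $\|H_{21}H_{11}^{-1}H_{12}\|_q\ge T'$.

By continuity, the bound defining $\tau_q(\cC)$ holds for members of $\overline{\cC}$ with a nonsingular leading block. Lemma~\ref{lem:dilute} now gives
\begin{equation}\label{eq:contra}
T'\le\tau_q(\cC)\,\|H^{[N]}\|_q\quad\text{for all }N .
\end{equation}
The $(1,1)$, $(1,2)$ and $(2,1)$ blocks of $H^{[N]}$ have norms $O(N^{-1})$, $O(N^{-1/q'})$ and $O(N^{-1/q})$, and $\|H_{22}\|_q\le1$. Hence $\limsup_N\|H^{[N]}\|_q\le1$ if $1<q<\infty$. The same holds for $q=\infty$: the absolute row sums are $O(N^{-1})$ in the first block, and in the second block they are absolute row sums of the $A^e$. For $q=1$ use columns. Thus \eqref{eq:contra} yields $T'\le\tau_q(\cC)$, a contradiction.
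\end{proof}

Finally, we characterize the boundedness of $\rho_n$ itself for the classes that extend the positive definite case, as the Higham and generalized Higham matrices do.

\begin{theorem}\label{th:entry}
Let $\cC$ be a regular assembly class over $\mathbb{C}$ whose closure contains all real symmetric positive semidefinite matrices. The growth factor is bounded on $\cC$ if and only if there are $\omega$ and $M>0$ such that $\omega\cC\subset\cA_2$ and
\begin{equation}\label{eq:W2}
\max\bigl\{|x^*Ae_j|^2,\ |e_j^*Ax|^2\bigr\}\le M\,|a_{jj}|\,\re(\omega x^*Ax)
\end{equation}
for all $A\in\cC$, all $j$ and all $x$ with $x_j=0$. In that case $\rho_n(A)\le1+M$ on $\cC$.
\end{theorem}
\begin{proof}
Assume \eqref{eq:W2}, and let $j,l$ be indices of the second block in \eqref{eq:part}. Let $x$ be the column of $A_{11}^{-1}A_{12}$ with index $l$, extended by zeros. Then $x^*Ax=x^*Ae_l$, so $\re(\omega x^*Ax)\le M|a_{ll}|$. Hence $|e_j^*Ax|^2\le M^2|a_{jj}a_{ll}|$. The $(j,l)$ entry of $A/A_{11}$ is $a_{jl}-e_j^*Ax$, and so $\rho_n(A)\le1+M$.

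Conversely, suppose that $\rho_n\le R$ on $\cC$. By continuity, $\|A/A_{11}\|_{\max}\le R\|A\|_{\max}$ whenever $A\in\overline{\cC}$ and $A_{11}$ is nonsingular. Apply this to $A^{[N]}$ with $A\in\cC$, let $N\to\infty$, and use continuity again. We obtain
\begin{equation}\label{eq:rel}
\|A/A_{11}\|_{\max}\le R\,\|A_{22}\|_{\max}\qquad(A\in\overline{\cC},\ \det A_{11}\ne0).
\end{equation}

Take $A\in\overline{\cC}$ and $x\ne0$ with $x_j=0$, and write
\[
a=a_{jj},\qquad b=x^*Ae_j,\qquad c=e_j^*Ax,\qquad d=x^*Ax .
\]
We first show that
\begin{equation}\label{eq:bc}
|bc|\le(2R+1)\,|a|\,|d| .
\end{equation}
Replacing $A$ by $A+\varepsilon I$ and passing to the limit, we may assume that $d$ and $d'=\bar x^*A\bar x$ are nonzero. Let
\[
H=A\oplus A,\qquad\xi=\frac1{\sqrt2}\begin{pmatrix}x\\-\ii x\end{pmatrix},\qquad\eta=\frac1{\sqrt2}\begin{pmatrix}e_j\\-\ii e_j\end{pmatrix}.
\]
Then $\eta^*H\eta=a$, $\xi^*H\eta=b$, $\eta^*H\xi=c$, $\xi^*H\xi=d$ and $\bar\xi^*H\bar\xi=d'$. Moreover, $u^*H\bar v=\bar v^*Hu=0$ for $u,v\in\{\xi,\eta\}$.

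Partition $H$ so that the two copies of the index $j$ form the second block. We regard $\xi$ as a vector on the first block and $\eta$ as a vector on the second. On the first block, let $\Pi$ be the orthogonal projector onto $\{\xi,\bar\xi\}^\perp$. This subspace is invariant under conjugation, so $\Pi$ is real. Hence $H_t=H+t(\Pi\oplus0)\in\overline{\cC}$ for $t>0$. By block inversion, $H_{11}+t\Pi$ is nonsingular for large $t$, and
\[
(H_{11}+t\Pi)^{-1}\longrightarrow\xi\xi^*/d+\bar\xi\bar\xi^*/d'\qquad(t\to\infty).
\]
The $2\times2$ Schur complement $S_t$ of $H_t$ therefore satisfies $\eta^*S_t\eta\to a-bc/d$. On the other hand, $|\eta^*S_t\eta|\le2R|a|$ by \eqref{eq:rel}. This proves \eqref{eq:bc}.

By Theorem~\ref{th:main}, $\omega\overline{\cC}\subset\cA_p$ for some $p$ and $\omega$. We claim that $p=2$. The matrix $E=\left(\begin{smallmatrix}4&-2\\-2&1\end{smallmatrix}\right)$ lies in $\overline{\cC}$, which excludes $p=1$ and $p=\infty$. For any other $p\neq2$ and $u=(r,1)^\top$, $r>0$, the number $u^\sharp Eu=(2r-1)(2r^{p-1}-1)$ takes both signs. So $\re\omega=0$. Lemma~\ref{lem:holder} then forces $\omega E$ to be diagonal, which is false.

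Thus $\omega\overline{\cC}\subset\cA_2$. The Cauchy--Schwarz inequality for the Hermitian part of $\omega A$ gives $\bigl||b|-|c|\bigr|^2\le4|a||d|$. Together with \eqref{eq:bc}, this yields
\begin{equation}\label{eq:sq}
|b|^2+|c|^2\le(4R+6)\,|a|\,|d| .
\end{equation}

It remains to replace $|d|$ by a real part. Let $\Gamma$ be the closure of the set of all numbers $y^*A'y$ with $A'\in\overline{\cC}$. By (C2), it is a convex cone, and it lies in the half-plane $\re(\omega z)\ge0$.

If $\Gamma$ contains no line, it is a sector of opening less than $\pi$. After a change of $\omega$, we then have $|z|\le L\re(\omega z)$ on $\Gamma$ for some $L>0$, and \eqref{eq:W2} follows from \eqref{eq:sq}.

Otherwise $\Gamma$ contains the line $\re(\omega z)=0$. Choose $A'$ and $y$ such that $\omega y^*A'y$ is arbitrarily close to $-\ii\im(\omega d)$. Apply \eqref{eq:sq} to $A\oplus A'$ and the vector $x\oplus y$. The numbers $a,b,c$ are unchanged, while $|d|$ is replaced by a number arbitrarily close to $\re(\omega d)$. This proves \eqref{eq:W2}.
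\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality, generalized Higham matrices satisfy \eqref{eq:W2} with $\omega=e^{-\ii\pi/4}$ and $M=2$. The bound $1+M$ is not sharp for them; the point of Theorem~\ref{th:entry} is that \eqref{eq:W2} is necessary. Confinement of the numerical ranges to a sector of opening less than $\pi$ is not necessary. Indeed, the matrices $B+\ii D$, with $B$ Hermitian positive definite and $D$ any real diagonal matrix, satisfy \eqref{eq:W2} with $\omega=M=1$.
\end{remark}

\section{Numerical examples}\label{sec3}

All values in this section are obtained in closed form. Let $\theta=|1-2/p|>0$. From $\theta v\le\sinh(\theta v)\le\theta\sinh v$ for $v>0$ we get
\[
\frac1\theta\le m_p\le\frac{\cosh1}{\theta}.
\]
The largest growth factor on $\cA_p$ is therefore of order $(p-2)^{-2}$ as $p\to2$.

For $p=6$, $4$ and $3$, put $s=\sinh(v/3)$, $\sinh(v/2)$ and $\sinh(v/3)$, respectively. The quotient in \eqref{eq:mp} becomes
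\[
\frac{1+4s^2}{2s},\qquad\frac{1+2s^2}{s},\qquad\frac{(1+4s^2)\sqrt{1+s^2}}{s}.
\]
The minima occur at $s^2=1/4$, $1/2$ and $(\sqrt3-1)/4$. Since $m_p=m_{p'}$, this gives Table~\ref{tab1}.

\begin{table}[htbp]
\centering
\caption{The supremum of the growth factor on $\cA_p^\circ$.}\label{tab1}
\medskip
\begin{tabular}{ccc}
\toprule
$p$&$m_p^2$&$\sup\rho_n$\\
\midrule
$1,\ \infty$&$1$&$2$\\
$6/5,\ 6$&$4$&$5$\\
$4/3,\ 4$&$8$&$9$\\
$3/2,\ 3$&$9+6\sqrt3$&$10+6\sqrt3\approx20.39$\\
$2$&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

As an example with $p=6$, consider the elements
\[
E_1=6Y_6=\begin{pmatrix}5&-6\\0&1\end{pmatrix},\qquad E_2=\begin{pmatrix}1&2\\-2&1\end{pmatrix}.
\]
The numerical range of $E_1$ contains $0$ in its interior, and $E_2$ is not an $H$-matrix. So neither definiteness nor diagonal dominance applies to their assemblies in general. Both elements lie in $\cA_6$, however. Every assembly of them, plus any positive diagonal matrix, can thus be factorized in any symmetric ordering with $\rho_n\le5$. The assembly
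\[
\begin{pmatrix}1&0&2\\0&1&2\\-2&-2&2\end{pmatrix}
\]
of two copies of $E_2$ has pivots $1,1,10$, so the constant $5$ cannot be lowered.

Now admit the third element $Y_3$ from \eqref{eq:young}, which is harmless on its own. The proof of Theorem~\ref{th:main} gives an assembly of $E_1$ and $Y_3$ that becomes singular when $(\sqrt{37}/6-1)I$ is added. Elements that are safe for different values of $p$ need not be safe together.

\section{Conclusions}\label{sec4}

Up to closure and a scalar factor, the maximal assembly classes on which Gaussian elimination has no zero pivot are the classes of $\ell^p$-accretive matrices. Column dominance, definiteness and row dominance are the cases $p=1,2,\infty$. For $p\neq2$ the growth factor is bounded, with the sharp constant $1+m_p^2$. Regular assembly classes of complex symmetric matrices always lie in a rotation of the exceptional class $\cA_2$.

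For every regular assembly class, bounded normwise growth is equivalent to the inequality \eqref{eq:W}. For the entrywise growth factor on subclasses of $\cA_2$, we have a necessary and sufficient condition only when the closure contains the real symmetric positive semidefinite matrices. Our necessity proofs also use arbitrary assembly patterns, so they do not exclude larger safe families of elements on a prescribed type of mesh.

\end{document}
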